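\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Finding Small $s$-$t$ Cuts of Integer Symmetric Submodular Functions\\
with Nearly Linearly Many Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $f$ be an integer-valued symmetric submodular function on $n$ elements with $f(\emptyset)=0$, and
let $\lambda$ be the least value of a set separating two given elements. We present a randomized
algorithm which, with high probability, finds such a set using $\tO(n(\lambda+1)^6)$ evaluations of $f$
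and time polynomial in $n$, $\lambda$ and the length of the values. The number of evaluations does not
depend on the range of $f$, and for fixed $\lambda$ it is optimal up to logarithmic factors. The previous
bounds in this generality were quadratic in $n$. For fixed $\eps>0$, a separating set of value at most
$(1+\eps)\lambda$ is found with $\tO(n\min\{\lambda+1,n^{2/3}\})$ evaluations.

\bigskip

\parindent0pt
{\em Keywords:} symmetric submodular function, connectivity function, minimum $s$-$t$ cut, threshold,
oracle complexity
\end{abstract}

\section{Introduction}

Consider a set $V$ of $n\geq 2$ elements. A function $f\colon 2^V\to\mathbb{R}$ is {\em submodular} if
$$ f(S)+f(T)\geq f(S\cup T)+f(S\cap T) $$
for all $S,T\subseteq V$, and {\em symmetric} if $f(S)=f(V\setminus S)$ for all $S$. A symmetric
submodular function with $f(\emptyset)=0$ is called a {\em connectivity function}. Its values are
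nonnegative. Given two distinct elements $s$ and $t$, an {\em $s$-$t$ cut} is a set containing $s$ but
not $t$. We write
$$ \lambda=\min\{f(S)\mid s\in S,\ t\notin S\} $$
and look for an $s$-$t$ cut of value $\lambda$, calling an oracle for $f$ as rarely as possible.
The separation of two disjoint nonempty sets reduces to this problem by contracting each of them.

\begin{example}
The number of edges of a graph or hypergraph meeting both $S$ and $V\setminus S$ is a connectivity
function. Here $\lambda$ is the edge-connectivity of $s$ and $t$.
\end{example}

\begin{example}\label{exp:poly}
If $r$ is submodular with $r(\emptyset)=0$, then $f(S)=r(S)+r(V\setminus S)-r(V)$ is a connectivity
function. This covers the connectivity of matroids, polymatroids and subspace arrangements. The
cut-rank of a graph is another connectivity function. Algorithms for the tangles and the branch-width of
arbitrary connectivity functions work with cuts of small value, and obtain them by general submodular
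minimization \cite{GS,KO}.
\end{example}

The {\em global} problem, which asks for a best set among all $\emptyset\neq S\neq V$, is solved by
Queyranne's algorithm with $O(n^3)$ calls \cite{Que}. Rizzi \cite{Riz} extended this algorithm to
monotone and consistent symmetric set functions. Brinkmeier \cite{Bri} then introduced a {\em threshold}
above which values are cut off. For graphs this gives a running time governed by the minimum degree,
but for functions given by an oracle he obtained no asymptotic gain. His paper also defines the
{\em local} problem studied here, which these ordering algorithms solve only for a pair of their own
choice. We show that for the local problem a small threshold gives a provable gain, for every
integer-valued connectivity function.

For unrestricted $\lambda$ the local problem is as hard as the minimization of a general submodular
function \cite{Que}. That can be done with $O(n^2\log(nM))$ calls for integer values bounded by $M$
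\cite{LSW}, and with $O(n^2\log n)$ calls in strongly polynomial time \cite{EN}. Nearly linear bounds
are known when the {\em whole range} of the function is small. Chakrabarty, Lee, Sidford and Wong
\cite{CLSW} use $\tO(nM^3)$ calls, and Axelrod, Liu and Sidford \cite{ALS} use $\tO(nM^2)$. But already
a path has $\lambda=1$ and $M=n-1$. Graur, Jiang and Sidford \cite{GJS} obtain a nearly linear bound when
a minimizer has few elements, which a cut of small value need not have.

Better bounds for small $\lambda$ are known for special functions. The cuts of value at most $k$ in a
simple graph are preserved by a sparse certificate \cite{NI}, which can be learned with $\tO(nk)$ calls,
see \cite{KM}. For matroids the problem is a case of matroid intersection, where an augmenting path
costs $\tO(n)$ rank evaluations \cite{CLSSW}. For constant $\lambda$, Chakrabarty and Liao \cite{CL}
use $O(n\log n)$ calls for hypergraphs whose edges have bounded even size, and $O(n^{3/2}\log n)$
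calls for linear hypergraphs. For arbitrary connectivity functions we know of no published
subquadratic bound, even if $\lambda$ is a positive constant.

Our main result, theorem \ref{thm:main}, is a randomized algorithm which finds a minimum $s$-$t$ cut
of any integer-valued connectivity function with
$$ \tO\bigl(n(\lambda+1)^6\bigr) $$
calls. For fixed $\eps$, a $(1+\eps)$-approximation takes $\tO(n\min\{\lambda+1,n^{2/3}\})$ calls. In our
bounds $\tO$ hides a fixed power of $\log(n(\lambda+2)/\eps)$, with $\eps=1$ in the exact case.

The algorithm is a stochastic descent on the Lov\'asz extension of $f$. This framework, and the
use of binary search to evaluate differences of greedy vectors, come from \cite{CLSW,ALS}. We measure
steps with a matrix which is changed by rank one updates, and count the updates with its determinant, as
in \cite{HAK,CMP}. The main new ingredients are a decomposition of the subgradient into thresholded local
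pieces, few of which affect a given small cut, and a rule for deleting updates again, which lets us use
pieces of all scales at the same price.

The paper has three steps. In section \ref{sec:exchange} we introduce {\em exchange vectors} and their
thresholded, or {\em lax}, versions. In section \ref{sec:descent} we show that they combine to a direction
of descent, even if some of them may not be used. Section \ref{sec:alg} contains the algorithm and its
analysis.

\section{Lax Exchange Vectors}\label{sec:exchange}

Throughout, $f$ is a connectivity function. It is real-valued unless stated otherwise. We write $e_v$ for
the unit vector of $v$, $\chi_S$ for the indicator vector of $S$, and $x(S)=x\cdot\chi_S$.

An order $\sigma=(v_1,\dots,v_n)$ of $V$ defines the {\em greedy vector}
$$ x^\sigma(v_i)=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\}). $$
By Edmonds' theorem \cite{Edm} we have $x^\sigma(S)\leq f(S)$ for every set $S$, and equality holds if
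$S$ is an initial segment of $\sigma$. Symmetry enters through the following observation.

\begin{lemma}\label{lem:greedy}
The reverse of $\sigma$ has the greedy vector $-x^\sigma$. Hence $|x^\sigma(S)|\leq f(S)$ for all $S$,
and $x^\sigma(S)=-f(S)$ if $S$ is a final segment of $\sigma$.
\end{lemma}
\begin{proof}
Let $C$ be the set of predecessors of $v$ in $\sigma$. In the reverse order, $v$ receives the value
$f(V\setminus C)-f(V\setminus(C\cup\{v\}))=f(C)-f(C\cup\{v\})$.
\end{proof}

Let
$$ \Omega=\{z\in[0,1]^V\mid z_s=1,\ z_t=0\}. $$
Fix $z\in\Omega$ and define the {\em level sets} $X_\theta=\{v\mid z_v>\theta\}$. For $0\leq\theta<1$ they
are $s$-$t$ cuts, and every vector $x$ satisfies
\begin{equation}\label{eq:levels}
x\cdot z=\int_0^1x(X_\theta)\,d\theta .
\end{equation}

Fix also an integer $h\geq1$ and a {\em shift} $r\in(0,1]$. For $0\leq\ell\leq h$ we divide the interval
$(-r,2-r]$ into $2^\ell$ intervals $(a,b]$ of length $2^{1-\ell}$, the {\em windows of depth $\ell$}. They
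form a binary tree. Windows of depth $h$ are {\em leaves}, and the others are {\em inner} windows. The
{\em elements} of a window $W$ form the set $V_W=\{v\mid z_v\in W\}$. If $W$ is an inner window with
midpoint $c_W$, we split $V_W$ into
$$ P_W=\{v\in V_W\mid z_v>c_W\}\quad\text{and}\quad Q_W=V_W\setminus P_W. $$

Let $\sigma_0$ order $V$ by nondecreasing $z$. Let $\cT$ be a set of inner windows which contains the
ancestors of all its members. Starting with $\sigma_0$, we treat the windows of $\cT$ from the root
downwards. When $W=(a,b]$ is reached, $V_W$ is a segment of the current order, arranged as in $\sigma_0$
and preceded by exactly the elements of $X_b$. So it consists of the block $Q_W$ followed by the block
$P_W$. We exchange the two blocks, after which the same description applies to both children of $W$.

The resulting change of the greedy vector is the {\em exchange vector} $p_W$. It vanishes outside $V_W$
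and does not depend on $\cT$. The final order $\sigma_\cT$ satisfies
\begin{equation}\label{eq:tree}
x^{\sigma_\cT}-x^{\sigma_0}=\sum_{W\in\cT}p_W .
\end{equation}
If $\cT$ consists of all windows of depth less than $\ell$, we write $\sigma_\ell$ for $\sigma_\cT$. This
order lists the windows of depth $\ell$ from the highest to the lowest.

An exchange can be carried out by transposing neighbours. If $u\in P_W$ moves in front of its
immediate predecessor $v\in Q_W$, and $C$ is the set of elements before both, then the greedy vector
changes by $\delta(e_u-e_v)$, where
$$ \delta=f(C\cup\{u\})+f(C\cup\{v\})-f(C\cup\{u,v\})-f(C)\geq0 . $$
We call $e_u-e_v$ an {\em arc} of $W$, and $\delta$ its {\em weight}. We use two {\em schedules} of
transpositions.
\begin{enumerate}
\item The elements of $P_W$, from the first to the last, are each moved to the left across $Q_W$.
\item The elements of $Q_W$, from the last to the first, are each moved to the right across $P_W$.
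\end{enumerate}
Each schedule writes $p_W$ as the sum of a sequence of weighted arcs. In both, the total weight is the
{\em mass} $m_W=p_W(P_W)$.

Now let $K>0$ be a threshold. For $i=1,2$ let $p^i_W$ be the sum of the {\em last} $\min\{K,m_W\}$ units
of weight in schedule $i$, where one arc may be taken with only a part of its weight. The {\em lax
exchange vector} of $W$ is
$$ q_W=\tfrac12\left(p_W^1+p_W^2\right). $$
We call $W$ {\em light} if $m_W\leq K$, and {\em heavy} otherwise. A light window has $q_W=p_W$.

\begin{lemma}\label{lem:level}
Let $W$ be an inner window and $\theta\in[0,1)$.
\begin{enumerate}
\item We have $p_W(X_\theta)\geq0$ and $q_W(X_\theta)\geq\frac12\min\{K,p_W(X_\theta)\}$. If
$\theta\notin W$, then $p_W(X_\theta)=q_W(X_\theta)=0$.
\item If the leaf containing $\theta$ has no elements, then the sum of $p_{W'}(X_\theta)$ over the inner
windows $W'$ containing $\theta$ is $2f(X_\theta)$.
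\item We have $m_W\leq2f(X_{c_W})$.
\end{enumerate}
\end{lemma}
\begin{proof}
An arc $e_u-e_v$ has $z_u>z_v$. Its value on $X_\theta$ is $1$ if $z_v\leq\theta<z_u$, and $0$ otherwise.
The first case forces $\theta\in W$. If $\theta\geq c_W$, the arcs of value $1$ are those with
$z_u>\theta$, and they form a final segment of schedule 1. Thus
$p^1_W(X_\theta)=\min\{K,p_W(X_\theta)\}$. If $\theta<c_W$, they are those with $z_v\leq\theta$, and the
same argument applies to schedule 2. This proves the first part.

In the second part, $X_\theta$ is an initial segment of $\sigma_h$ and a final segment of $\sigma_0$. So the
claim follows from \eqref{eq:tree}, lemma \ref{lem:greedy} and the first part.

Finally, $m_W=p_W(X_{c_W})$, and $p_W$ is a difference of two greedy vectors. Lemma \ref{lem:greedy}
gives the third part.
\end{proof}

The next lemma concerns an arbitrary set $A$, unrelated to $z$. It says that a cut of small value is
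affected by few of the $2^\ell$ vectors of a given depth.

\begin{lemma}\label{lem:few}
For every $A\subseteq V$ and $0\leq\ell<h$,
$$ \sum_{W\text{ of depth }\ell}|q_W(A)|\leq2f(A). $$
\end{lemma}
\begin{proof}
Let $x=x^{\sigma_{\ell+1}}$. The sets $V_W$ of depth $\ell$ are disjoint segments of $\sigma_{\ell+1}$,
and rearranging one of them changes the greedy vector only on that segment. Undoing a final part of a
schedule subtracts the corresponding weighted arcs. An arc with partial weight is obtained by undoing its
transposition with a suitable probability. So there is a random rearrangement of $V_W$ which changes
$x$ by $-q_W$ in expectation.

Rearrange independently in all windows of a set $\cW$ of windows of depth $\ell$. This shows that
$x-\sum_{W\in\cW}q_W$ is a convex combination of greedy vectors. By lemma \ref{lem:greedy},
$$ x(A)-f(A)\leq\sum_{W\in\cW}q_W(A)\leq x(A)+f(A). $$
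Apply the upper bound to the windows with $q_W(A)>0$ and the lower bound to those with $q_W(A)<0$,
and subtract.
\end{proof}

\section{Descent and Lax Exchange Vectors}\label{sec:descent}

From now on we are given a {\em target} $\tau>0$ and an accuracy $\eps$ whose inverse is a positive
integer. We seek an $s$-$t$ cut of value less than $\tau$. For the analysis we fix an $s$-$t$ cut $A$ and
assume
\begin{equation}\label{eq:promise}
f(A)\leq(1-\eps)\tau .
\end{equation}
Let $h$ be the least positive integer with $2^h\geq48hn/\eps$, so that $h=O(\log(n/\eps))$, and let
$$ K=64h^2\tau/\eps . $$
We denote Lebesgue measure by $\mu$ and put
$$ \pi(z)=\mu\{\theta\in[0,1)\mid f(X_\theta)<\tau\},\qquad
\Theta=\{\theta\in\mathbb{R}\mid 2f(X_\theta)>K\}. $$
Note that $\Theta\subseteq[0,1)$, and that neither $\pi(z)$ nor $\Theta$ depends on the shift. Let $H$ be
the union of the heavy windows.

\begin{lemma}\label{lem:heavy}
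If the shift is uniform in $(0,1]$, then $\E\,\mu(H)\leq2h\,\mu(\Theta)$.
\end{lemma}
\begin{proof}
By lemma \ref{lem:level}, the midpoint of a heavy window lies in $\Theta$. The root has length $2$, and
its midpoint is uniform in $[0,1)$. So it contributes at most $2\mu(\Theta)$. For $\ell\geq1$ the
midpoints of depth $\ell$ lie on a uniformly shifted grid of mesh $2^{1-\ell}$. In expectation at most
$2^{\ell-1}\mu(\Theta)$ of them are in $\Theta$, so this depth contributes at most $\mu(\Theta)$.
\end{proof}

The algorithm will be unable to use some of the vectors $q_W$. So let an arbitrary set of inner windows be
declared {\em blocked}, and let $J$ be their union. An inner window is {\em regular} if it and all its
ancestors are light and not blocked. Define
\begin{equation}\label{eq:gamma}
\gamma_W=\begin{cases}
0&\text{if $W$ is blocked,}\\
\frac{\eps}{16h}+\frac12&\text{if $W$ is regular,}\\
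\frac{\eps}{16h}&\text{otherwise,}
\end{cases}
\qquad\text{and}\qquad
x=\frac1\tau\sum_{W\text{ inner}}\gamma_Wq_W .
\end{equation}
The terms $\frac12$ reproduce the subgradient of the Lov\'asz extension, except in heavy or blocked
windows. The small terms compensate for the loss in the heavy ones.

\begin{lemma}\label{lem:descent}
For every shift and every choice of the blocked windows,
$$ x\cdot(z-\chi_A)\geq\tfrac34\eps-\pi(z)-3h\,\mu(J)+\bigl(2h\,\mu(\Theta)-\mu(H)\bigr). $$
\end{lemma}
\begin{proof}
The set $\cT$ of regular windows is closed under taking ancestors, and $q_W=p_W$ on it. By \eqref{eq:tree}
and lemma \ref{lem:greedy} we have $\frac12\sum_{W\in\cT}q_W(A)\leq f(A)$. By lemma \ref{lem:few} the terms
with coefficient $\eps/(16h)$ add at most $\eps f(A)/8$. With \eqref{eq:promise} we get
$$ x(A)\leq(1+\eps/8)(1-\eps)\leq1-\tfrac78\eps . $$

Next we bound $x\cdot z$. By lemma \ref{lem:level}, $q_W(X_\theta)\geq0$ for all $W$ and all
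$\theta\in[0,1)$. Call $\theta$ {\em exceptional} if it lies in $J$ or in a leaf which has elements. The
exceptional points have measure at most
$$ \mu(J)+n2^{1-h}\leq\mu(J)+\frac{\eps}{24h}. $$
Let $\theta\in[0,1)$ not be exceptional. If $\theta\notin H$, then all inner windows containing $\theta$
are regular, and the terms with coefficient $\frac12$ contribute $f(X_\theta)/\tau$ to $x(X_\theta)$. This
is at least $1$ unless $f(X_\theta)<\tau$. If $\theta\in\Theta$, the terms with coefficient $\eps/(16h)$
contribute at least
$$ \frac{\eps}{16h\tau}\sum_{W\ni\theta}\frac12\min\{K,p_W(X_\theta)\}
\geq\frac{\eps}{32h\tau}\min\{K,2f(X_\theta)\}=2h . $$
We integrate these two bounds, using \eqref{eq:levels}, and lose at most $1+2h\leq3h$ at each exceptional
point. Hence
$$ x\cdot z\geq1-\pi(z)-\mu(H)+2h\,\mu(\Theta)-3h\,\mu(J)-\eps/8 . $$
Subtracting the bound for $x(A)$ completes the proof.
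\end{proof}

For a random shift, the last bracket in lemma \ref{lem:descent} has nonnegative expectation. So $-x$
points towards $\chi_A$ on average, unless a random level set has a good chance of meeting the target,
or a large part of the windows is blocked.

\section{Minimizing over $s$-$t$ Cuts}\label{sec:alg}

\subsection{Construction of Lax Exchange Vectors}

In each round the algorithm looks at one random window of each depth. To compensate for this, we scale
the vector of an inner window $W$ of depth $\ell$ to
$$ y_W=2^\ell q_W/\tau . $$
Put $Z=2K/\tau=128h^2/\eps$. A random vector $y$ is an {\em estimate} for $W$ if
\begin{enumerate}
\item[(E1)] it is a nonnegative combination of arcs of $W$ of total weight at most $2^{\ell-1}Z$, and
\item[(E2)] $\E\,|(y-y_W)\cdot w|\leq\eps/(16h)$ for every fixed $w\in[0,1]^V$.
\end{enumerate}
The vector $y_W$ itself is an estimate, and it is the only one needed for the nearly linear bound. Since $W$
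has length $2^{1-\ell}$, (E1) implies
\begin{equation}\label{eq:size}
0\leq y\cdot z\leq Z\qquad\text{and}\qquad\|y\|_2\leq2^hZ .
\end{equation}

\begin{lemma}\label{lem:cost}
The mass of an inner window $W$ can be computed with $O(1)$ oracle calls. Moreover, the following holds.
\begin{enumerate}
\item If $f$ is integer-valued and $\tau$ is an integer, then $y_W$ can be computed with $O(K\log n)$ calls.
\item For arbitrary $f$ and $\tau$, an estimate for a uniformly random window of depth $\ell<h$ can be
computed with $O((nZh/\eps)^{2/3}\log n)$ calls in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
The total weight of the first $j$ arcs of a schedule is the amount by which they raise the value of the
greedy vector on $P_W$. At any moment of either schedule, $P_W$ occupies at most three segments of the
order, and the value of a greedy vector on a segment is a difference of two values of $f$. So this
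cumulative weight, and in particular $m_W$, costs $O(1)$ calls. A schedule has at most $n^2$ steps. Hence
binary search finds the arc at any prescribed cumulative weight with $O(\log n)$ calls.

In the integer case, $K$ and all weights are integers. Each $p^i_W$ is then a sum of at most $K$ arcs of
weight one, counted with multiplicity, and we find them one by one. This proves the first part.

In general we have two methods. First, we can locate the arc at which the retained weight of schedule $i$
begins, and evaluate on $V_W$ the greedy vectors before and after this transposition and at the end of the
schedule. This yields $y_W$ with $O(|V_W|+\log n)$ calls.

Second, we can choose one of the two schedules at random, find the arc at a uniformly random point of its
retained weight, and multiply it by $2^\ell\min\{K,m_W\}/\tau$. (If $m_W=0$, we take the zero vector.) The
result has expectation $y_W$, and its product with any $w\in[0,1]^V$ has absolute value at most
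$2^{\ell-1}Z$. The mean $y$ of $N=(2^{\ell+3}Zh/\eps)^2$ independent samples satisfies (E1). It also
satisfies (E2), since $y\cdot w$ has standard deviation at most $2^{\ell-1}Z/\sqrt N=\eps/(16h)$.

We use the second method if $N\leq|V_W|$, and the first otherwise. As $\E|V_W|=n2^{-\ell}$, the claim
follows from
$$ \E\min\{N,|V_W|\}\leq\min\{N,n2^{-\ell}\}\leq N^{1/3}(n2^{-\ell})^{2/3}=(8nZh/\eps)^{2/3}. $$
\end{proof}

\subsection{Constructing a Minimum Cut}

The vectors $y_W$ of small windows are very long, so an ordinary gradient step along them would have to be
very short. We therefore keep a list $\cL$ of earlier estimates, and measure steps with the matrix
$$ G=I+\sum_{y\in\cL}yy^\top . $$
As usual, $\|w\|_G^2=w^\top Gw$. A window is blocked if its estimate $y$ has $\|y\|_{G^{-1}}>1$. With a
small probability such an estimate is added to the list. It is deleted again as soon as $|y\cdot z|$ has
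become large. Algorithm \ref{alg:cut} uses the parameters
$$ B=\left\lceil\log_2(4^{h+1}Z^2)\right\rceil,\qquad \rho=\frac{2^{16}Bh^2}{\eps},\qquad
\eta=\frac{\eps}{8h^2}, $$
$$ \omega=\frac{\eta\eps}{100\rho h},\qquad T=\left\lceil\frac{\rho^2n}{\eta\eps}\right\rceil . $$
We have $B=O(h)$ and $T=O(nh^8\eps^{-4})$.

\begin{algorithm}[t]
\caption{Cut-Below-Target}\label{alg:cut}
\KwIn{A connectivity function $f$, elements $s\neq t$, a target $\tau$ and an accuracy $\eps$}
\KwOut{An $s$-$t$ cut $S$ with $f(S)<\tau$, or `failure'}
\KwData{A point $z\in\Omega$ and a list $\cL$ of vectors, which determines $G$}
\BlankLine
$z:=e_s$, $\cL:=\emptyset$\;
\For{$i=1,\dots,T$}{
  Draw $\theta'\in[0,1)$ uniformly and set $S:=X_{\theta'}$\;
  Draw $r\in(0,1]$ and then $\theta\in(-r,2-r]$ uniformly\;
  \For{$\ell=0,\dots,h-1$}{
    Let $W_\ell$ be the window of depth $\ell$ containing $\theta$\;
    Compute the mass of $W_\ell$ and an estimate $y_\ell$ for $W_\ell$\;
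    Declare $W_\ell$ blocked if $\|y_\ell\|_{G^{-1}}>1$\;
  }
  $g:=\sum_\ell\gamma_{W_\ell}y_\ell$, with $\gamma$ as in \eqref{eq:gamma}\;
  \If{some $W_\ell$ is blocked}{
    With probability $\omega$, insert $y_\ell$ into $\cL$ for the least such $\ell$\;\label{line:insert}
  }
  $z:=$ the point of $\Omega$ nearest to $z-\eta G^{-1}g$ in the norm $\|\cdot\|_G$\;\label{line:step}
  Delete from $\cL$ all $y$ with $|y\cdot z|>\rho/2$\;
  \If{$f(S)<\tau$}{\Return{$S$}\;}
}
\Return{`failure'}\;
\end{algorithm}

A {\em round} is one execution of the outer loop. The coefficient $\gamma_{W_\ell}$ depends only on
$W_0,\dots,W_\ell$, so it is available in the round. Call a vector $y$ {\em crossing} if $|y(A)|>\rho/4$.
For a run of the algorithm we denote
\begin{itemize}
\item by $R$ the number of rounds,
\item by $U$ the number of rounds in which some $W_\ell$ is blocked, and
\item by $D$ the number of deletions of vectors which are not crossing.
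\end{itemize}
Our aim is to bound $\E R$. We begin with a single round. In the next two lemmas, $z$ is the point at the
start of the round, all expectations are conditional on the preceding rounds, and $\beta$ is the
probability that some $W_\ell$ is blocked.

\begin{lemma}\label{lem:round}
In each round,
$$ \E\,[g\cdot(z-\chi_A)]\geq\tfrac58\eps-\pi(z)-6h\beta
\qquad\text{and}\qquad
\E\sum_{\ell<h}|y_\ell(A)|\leq3h . $$
\end{lemma}
\begin{proof}
We may imagine that estimates for all inner windows are drawn after $r$ and before $\theta$. They determine
the blocked windows, and with them $J$ and the vector $x$ of \eqref{eq:gamma}. A window of depth $\ell$
contains $\theta$ with probability $2^{-\ell}$. So the mean of $\sum_\ell\gamma_{W_\ell}y_{W_\ell}$ over
$\theta$ is $x$. Furthermore $\E\,\mu(J)=2\beta$. By lemmas \ref{lem:heavy} and \ref{lem:descent},
$$ \E\,[x\cdot(z-\chi_A)]\geq\tfrac34\eps-\pi(z)-6h\beta . $$
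Apply (E2) with $w=z$ and $w=\chi_A$. Since $0\leq\gamma_W\leq1$, replacing each $y_{W_\ell}$ by $y_\ell$
costs at most $2h\cdot\eps/(16h)=\eps/8$. This proves the first inequality.

By lemma \ref{lem:few}, $\E\,|y_{W_\ell}(A)|\leq2f(A)/\tau\leq2$ for each $\ell$. Together with (E2) this gives
the second one.
\end{proof}

A natural measure of progress would be $\frac12\|\chi_A-z\|_G^2$. But an insertion raises it by about
$y(A)^2/2$, whereas lemma \ref{lem:round} controls only $|y(A)|$. We therefore use Huber's function
$$ \psi(\alpha)=\begin{cases}\alpha^2/2&\text{if }|\alpha|\leq\rho,\\
\rho|\alpha|-\rho^2/2&\text{otherwise,}\end{cases} $$
and define
$$ \Delta(\alpha,\zeta)=\psi(\alpha)-\alpha\zeta+\zeta^2/2,\qquad
\Phi=\tfrac12\|\chi_A-z\|_2^2+\sum_{y\in\cL}\Delta\bigl(y(A),\,y\cdot z\bigr). $$
This potential has two useful properties.
\begin{itemize}
\item If $|\zeta|\leq\rho$, then $\Delta(\alpha,\zeta)=\psi(\alpha)-\psi(\zeta)-\psi'(\zeta)(\alpha-\zeta)$,
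which is nonnegative because $\psi$ is convex. At the end of each round all $y\in\cL$ have
$|y\cdot z|\leq\rho/2$, and hence $\Phi\geq0$.
\item For a fixed list, $\Phi-\frac12\|\chi_A-z\|_G^2$ does not depend on $z$.
\end{itemize}

\begin{lemma}\label{lem:potential}
We have
$$ \frac{\eta\eps}2\,\E R+\frac{\rho^2}{32}\,\E D\leq\frac n2+\eta+7\eta h\,\E U . $$
\end{lemma}
\begin{proof}
We follow $\Phi$ through the three changes made in a round.

{\em Insertion.} By \eqref{eq:size} an inserted vector has $|y\cdot z|\leq Z\leq\rho/2$. As
$\psi(\alpha)\leq\rho|\alpha|$, it raises $\Phi$ by at most $2\rho|y(A)|+Z^2/2$. By lemma \ref{lem:round} the
expected increase is at most
$$ 6\rho h\omega+\tfrac12Z^2\omega\beta\leq\frac{\eta\eps}{16}+\eta h\beta . $$
Here we used $Z^2\omega/2\leq82\eta h^3/(\eps\rho)\leq\eta h$.

{\em Step.} Only windows which are not blocked contribute to $g$, so $\|g\|_{G^{-1}}\leq h$. An insertion
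cannot increase this norm. Let $z'$ be the new point. The projection onto the convex set $\Omega$ does not
increase $G$-distances to points of $\Omega$. Thus $\Phi$ changes by
\begin{align*}
\tfrac12\|\chi_A-z'\|_G^2-\tfrac12\|\chi_A-z\|_G^2
&\leq-\eta\,g\cdot(z-\chi_A)+\tfrac12\eta^2\|g\|^2_{G^{-1}}\\
&\leq-\eta\,g\cdot(z-\chi_A)+\frac{\eta\eps}{16}.
\end{align*}

{\em Deletion.} For the same reason $\|z'-z\|_G\leq\eta h\leq1$. Every $y\in\cL$ therefore satisfies
$$ |y\cdot z'|\leq|y\cdot z|+\|z'-z\|_G\leq\rho/2+1\leq\rho . $$
So all deleted terms of $\Phi$ are nonnegative. If the deleted vector is not crossing, its term is
$\frac12(y(A)-y\cdot z')^2\geq\rho^2/32$.

By lemma \ref{lem:round}, the expected change caused by the insertion and the step together is at most
$$ -\frac{\eta\eps}2+\eta\,\pi(z)+7\eta h\beta . $$
Now sum over the rounds which are executed and take expectations. The terms $\beta$ add up to $\E U$. The
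number $\pi(z)$ is the conditional probability that the round returns a cut, so these terms add up to at
most $1$. Since $\Phi\leq n/2$ at the start and $\Phi\geq0$ at the end, the lemma follows.
\end{proof}

It remains to show that blocked rounds are rare.

\begin{lemma}\label{lem:det}
We have
$$ \omega\,\E U\leq2B\left(n+\E D+\frac{12h\omega}{\rho}\,\E R\right). $$
\end{lemma}
\begin{proof}
Let $N^+$ and $N^-$ be the numbers of all insertions and all deletions in a run. Put $Y=4^hZ^2$. Then
$\|y\|_2^2\leq Y$ for each inserted vector, and $4Y\leq2^B$. Recall that
$$ \det(G+yy^\top)=\bigl(1+\|y\|^2_{G^{-1}}\bigr)\det G . $$
So each insertion at least doubles $\det G$. Since $G-I$ is always positive semidefinite, each deletion
divides $\det G$ by at most $1+Y\leq2^B$. The final matrix has trace at most $n+N^+Y$. By the inequality
of the arithmetic and geometric means,
$$ 2^{N^+-BN^-}\leq\left(1+\frac{N^+Y}n\right)^n\leq(4Y)^n\left(1+\frac{N^+}{4n}\right)^n
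\leq2^{Bn+N^+/2}. $$
Hence $N^+\leq2B(n+N^-)$.

Clearly $\E N^+=\omega\,\E U$. The number $N^-$ is at most $D$ plus the number of inserted crossing
vectors. By lemma \ref{lem:round} and Markov's inequality, a round inserts a crossing vector with
probability at most $\omega\cdot3h\cdot4/\rho$. Taking expectations gives the claim.
\end{proof}

We now combine the last two lemmas. Multiplying lemma \ref{lem:det} by $7\eta h/\omega$ gives
\begin{align*}
7\eta h\,\E U&\leq\frac{1400Bh^2\rho}{\eps}\,(n+\E D)+\frac{168Bh^2\eta}{\rho}\,\E R\\
&\leq\frac{\rho^2}{32}\,(n+\E D)+\frac{\eta\eps}4\,\E R ,
\end{align*}
by the choice of $\rho$. When this is substituted into lemma \ref{lem:potential}, the terms with $D$
cancel, and we are left with
\begin{equation*}
\tag{$\ast$}
\frac{\eta\eps}4\,\E R\leq\frac n2+\eta+\frac{\rho^2n}{32}\leq\frac{\rho^2n}{16},
\qquad\text{and hence}\qquad \E R\leq\frac T4 .
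\end{equation*}

\begin{theorem}\label{thm:target}
Let $f$ be a connectivity function, $\tau>0$, and $1/\eps$ a positive integer. There is a randomized
algorithm which returns either an $s$-$t$ cut of value less than $\tau$ or `failure'. If
$\lambda\leq(1-\eps)\tau$, it returns a cut with probability at least $1/2$. The number of oracle calls is
\begin{enumerate}
\item $O\bigl(n\tau\eps^{-5}\log^{12}(n/\eps)\bigr)$ if $f$ is integer-valued and $\tau$ is an integer, and
\item $O\bigl(n^{5/3}\eps^{-16/3}\log^{12}(n/\eps)\bigr)$ for arbitrary real values.
\end{enumerate}
If $f$ is integer-valued and $\tau$ is an integer, both versions run in time polynomial in $n$, $\tau$,
$1/\eps$ and the length of the values of $f$.
\end{theorem}
\begin{proof}
If $\lambda\leq(1-\eps)\tau$, a set $A$ with \eqref{eq:promise} exists. Failure implies $R=T$, so by
($\ast$) and Markov's inequality algorithm \ref{alg:cut} fails with probability at most $1/4$.

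With the first part of lemma \ref{lem:cost}, a round makes $O(hK\log n)=O(h^4\tau/\eps)$ calls. With the
second part it makes $O(h^4n^{2/3}\eps^{-4/3})$ calls in expectation. Multiplying by
$T=O(nh^8\eps^{-4})$ gives the two bounds. In the second version we stop with `failure' once the number
of calls exceeds four times the bound on its expectation. This adds at most $1/4$ to the probability of
failure.

For integer data, all estimates, $g$ and $G$ are rational and have polynomial length. The projection is a
strictly convex quadratic program, and hence solvable in polynomial time \cite{KTK}. Each coordinate of its
solution $z'$ is $0$ or $1$, or belongs to a set $F$ on which $(G(z'-z)+\eta g)_F=0$. By Cramer's rule,
a round multiplies the common denominator of $z$ by an integer whose length is polynomial in the
lengths of $G$ and $\eta g$. So $z$ keeps polynomial length. Finally, $r$ and $\theta'$ matter only
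through their cells in the grid generated by $2^{-h}$ and the coordinates of $z$. The point $\theta$
matters only through its leaf, and a sampled weight only through its unit interval. So all random
choices can be made by drawing integers of polynomial length.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be an integer-valued connectivity function on $n$ elements, given by an oracle, and let $s\neq t$
and $0<\eps\leq1$. Without knowing $\lambda$, a randomized algorithm can do each of the following with
probability at least $1-1/n$.
\begin{enumerate}
\item Find a minimum $s$-$t$ cut with $\tO(n(\lambda+1)^6)$ calls.
\item Find an $s$-$t$ cut of value at most $(1+\eps)\lambda$ with
$\tO\bigl(n\min\{\lambda+1,n^{2/3}\}\,\eps^{-6}\bigr)$ calls.
\end{enumerate}
With the same probability, the time is polynomial in $n$, $\lambda$, $1/\eps$ and the length of the
values of $f$.
\end{theorem}
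\begin{proof}
Put $\eps_0=0$ in the first case and $\eps_0=1/\lceil1+1/\eps\rceil$ in the second. To {\em test} a positive
integer $\tau$, run the cheaper version of theorem \ref{thm:target} $\lceil\log_2(2n\tau^2)\rceil$ times,
with accuracy $\eps_\tau=\max\{\eps_0,1/\tau\}$. The test succeeds if some run returns a cut. No integer will
be tested twice, and $\sum_\tau1/(2n\tau^2)<1/n$. So with probability at least $1-1/n$, every test with
$\lambda\leq(1-\eps_\tau)\tau$ succeeds. Assume that this happens. In particular, every test with
$\tau\geq2\lambda+1$ succeeds.

We test $1,2,4,\dots$ up to the first success, and then bisect between the last failure and this success.
This takes $O(\log(\lambda+2))$ tests with targets at most $4\lambda+2$, which gives the stated bounds. We
end with an integer $\tau$ and a cut $S$ such that $f(S)\leq\tau-1$, and either $\tau=1$ or the test of
$\tau-1$ has failed.

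If $\tau=1$, then $f(S)=0$ and $S$ is optimal. Otherwise $\lambda>(1-\eps_{\tau-1})(\tau-1)$. If
$\eps_{\tau-1}=1/(\tau-1)$, this says $\lambda>\tau-2$, and $S$ is optimal again. The remaining possibility
$\eps_{\tau-1}=\eps_0$ occurs only in the second case, and gives
$f(S)\leq\lambda/(1-\eps_0)\leq(1+\eps)\lambda$.
\end{proof}

A simple count shows that linearly many calls are necessary. For an $s$-$t$ cut $A$, take the hypergraph
with the two edges $A$ and $V\setminus A$, and $\lambda$ copies of the edge $\{s,t\}$. Its only minimum
$s$-$t$ cut is $A$, with value $\lambda$. There are $2^{n-2}$ choices of $A$, and each call has at most
three possible answers. An algorithm which makes at most $k$ calls and succeeds with probability $1/2$
therefore needs $3^k\geq2^{n-3}$.

\section{Conclusion}

We split the subgradient of a connectivity function into exchange vectors, one for each window, and
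cut them off at a threshold proportional to the target. Three facts then led to a nearly linear number of
oracle calls for small $\lambda$:
\begin{itemize}
\item For integer values, a lax exchange vector has few arcs and is found by binary search, however large
the other values of $f$ are.
\item The vectors of one depth change the value on a cut $A$ by at most $2f(A)$ in total, so the
preconditioner can be built from them at little cost.
\item The determinant bounds the insertions in terms of $n$ and the deletions, and all but a few
deletions lower the potential enough to pay for the insertions they allow.
\end{itemize}

The method has limits. It is randomized, its logarithmic factors are large, and it needs the exact values
of $f$ rather than the lax oracle of \cite{Bri}. It also relies on submodularity, so it does not improve the
cubic bound of \cite{Riz,Bri} for the minimum bipartition of a general monotone and consistent function.
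We leave open whether, for fixed $\eps$ and arbitrarily large $\lambda$, a $(1+\eps)$-approximate
$s$-$t$ cut can be found with nearly linearly many calls.

\end{document}
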